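\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Ot}{\widetilde O}
\newcommand{\C}{\mathbb C}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\En}{\mathcal E}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Df}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
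\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}

\title{Sound Time-Bounded Reachability in $\Ot(m\sqrt n)$ Operations\\
for Continuous-Time and Lazy Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sound value iteration derives its bounds from step-bounded probabilities, which cost one Bellman update per step. Probabilistic cycles can make the relevant number of steps exponential.
We show how to skip these steps in every continuous-time Markov chain, and in every discrete-time chain whose states have self-loops of probability at least $1/2$.
For $n$ states and $m$ transitions, an expected $\Ot(m\sqrt n)$ arithmetic operations produce a summary of the whole evolution up to a given horizon.
From it, the bounded reachability probability of any state at any time is read off within $\varepsilon$ in $\Ot(\sqrt n)$ operations.
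The hidden factors are polylogarithmic in $n$, $1/\varepsilon$ and the horizon, which in continuous time is multiplied by the largest exit rate.
The error bound always holds, and neither reversibility nor fast mixing is assumed.
To our knowledge, all earlier bounds of this kind were at least quadratic, even for sparse chains.
The summary consists of $\Ot(\sqrt n)$ geometric series, and this number is optimal up to logarithmic factors.
For chains without self-loops, we obtain the same cost for step bounds of at least $8n^2/\varepsilon^2$.
\end{abstract}

\section{Introduction}

\emph{Step-bounded reachability} is what value iteration computes. After $k$ Bellman updates, it holds the probability $\reach_k$ of reaching the target within $k$ steps.
Sound value iteration (SVI), due to Quatmann and Katoen~\cite{QK} and extended to stochastic games by Azeem, K\v{r}et\'insk\'y and Weininger~\cite{AKW}, also tracks the probability $\stay_k$ of being undecided after $k$ steps, and turns the two into bounds on the value.
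The same iteration, called uniformization, underlies the model checking of time-bounded properties of continuous-time Markov chains (CTMCs)~\cite{BHHK}.

\emph{Probabilistic cycles} make this iteration slow, and Azeem et al.\ single them out as an inherent drawback of the method.
If a cycle is left with probability $2^{-100}$, then little happens before step $2^{90}$.
For a single looping state, SVI avoids the wait by summing one geometric series.
A general chain has many cycles, with different lengths and lifetimes, and mass can travel around them in waves.
This raises two questions. How many geometric series describe all iterates of a chain? How fast can they be found, with guaranteed error?

\emph{Earlier work} gives the following costs for $\reach_k$ in a chain with $n$ states and $m$ transitions.
Iteration takes $O(mk)$ operations, and repeated squaring takes $O(\log k)$ dense matrix products.
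Exact Krylov methods take $\Ot(mn)$ operations~\cite{Wiedemann,Fiduccia}, which amounts to using about $n$ series.
Nearly linear algorithms are known in three situations.
For \emph{reversible} CTMCs, polylogarithmically many linear systems suffice~\cite{OSV}.
For \emph{unbounded} reachability, a single linear system suffices, and directed Laplacian solvers handle it at a cost polylogarithmic in its condition number~\cite{CKPPSV,CKKPPRS,AJSS}.
Finally, powers of Eulerian chains can be sparsified~\cite{APPSV}. There the cost is \emph{polynomial} in the inverse error, and the error is averaged over the stationary distribution.
We know of no subquadratic algorithm for sparse non-reversible chains whose cost is polylogarithmic in both the horizon and the precision.

In this paper, \textbf{we show that $\Ot(\sqrt n)$ geometric series suffice for lazy chains and for all CTMCs, and we compute them in $\Ot(m\sqrt n)$ expected operations}.

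First, we write $P^k$ as a Cauchy integral of the geometric series $(w-P)^{-1}=\sum_t w^{-t-1}P^t$. This is classical~\cite{TE}.
Such integrals are cheap when the spectrum keeps a good angle from the unit circle, but for a Markov chain that angle can be of order $1/n$~\cite{DD}.
We therefore refine the contour adaptively, wherever the chain has an approximate eigenvalue.
The main step is to prove that there are only $\Ot(\sqrt n)$ such places.
It rests on an inequality that bounds the total area swept by any family of oscillations by $O(n\log n)$.
The closest results we know are the use of the areas of cycles to bound a single oscillation~\cite{OIK}, and a Frobenius-norm bound on the antisymmetric part of an Eulerian Laplacian~\cite{CKPPSV}. Our inequality is of trace-norm type, which is what yields the exponent $1/2$.

Second, each series has a complex ratio, so the solvers above do not apply as they stand.
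We sum it in nearly linear time by the squaring scheme of Peng and Spielman~\cite{PS}, using the sparsifiers of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan~\cite{APPSV}.
That one sparsifier can serve all complex ratios goes back to~\cite{AKMPSV}, and the scheme has been analysed in this setting for normal matrices~\cite{APPSV}.
We give norms in which it converges without normality.

\emph{The results} are as follows, with expected cost counted in arithmetic operations.
\begin{itemize}
\item Suppose that all but $r$ states have a self-loop of probability at least $h$. Then all iterates up to step $k$ are within $\varepsilon$ of combinations of $\Ot(K)$ vectors, where
\begin{equation}\label{eq:K}
K=1+r+\sqrt{\min\{n,(1-h)k\}/h}\,.
\end{equation}
These vectors are computed in $\Ot(mK)$ operations (Thm.~\ref{thm:main}).
\item For $1/n\le h\le1/2$ and $\varepsilon=1/n$, some chains with $r=0$ need $\Omega(\sqrt{n/h}/\log n)$ vectors (Thm.~\ref{thm:lower}).
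\item For every CTMC with exit rates at most $q$, reachability within time $T$ and the transient distribution cost $\Ot\bigl(m\sqrt{1+\min\{n,qT\}}\bigr)$ operations (Cor.~\ref{cor:ctmc}). The number of passes over the model is thus the square root of that of uniformization or of Krylov methods, whichever is smaller.
\item For every discrete-time chain, $\reach_k$ and $\stay_k$ cost $\Ot(m\sqrt n)$ operations once $k\ge8n^2/\varepsilon^2$ (Cor.~\ref{cor:long}).
\end{itemize}
These results concern Markov chains, and hence games only under fixed memoryless strategies.
Unbounded values of games can now be approximated in polynomial time~\cite{ACIT}, whereas exact finite-horizon optimization is EXPTIME-complete already for one player~\cite{BKNPS}.
Our contribution is asymptotic. The logarithmic factors are large, and we do not analyse bit complexity.

\section{Preliminaries}

\subsection{Markov chains and sound value iteration}

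A \emph{Markov chain} is a stochastic matrix $P$ on a set of $n$ states, given by its $m\ge n$ nonzero entries. A \emph{Bellman update} is a multiplication by $P$.
As in~\cite{QK,AKW}, the states are split into absorbing targets $\mathsf F$, absorbing sinks $\mathsf Z$ and the remaining states $\mathsf S^?$. Then
\[
\reach_j=P^j\one_{\mathsf F},\qquad \stay_j=P^j\one_{\mathsf S^?},
\]
and the probability of ever reaching $\mathsf F$ lies between $\reach_j$ and $\reach_j+\stay_j$.
We treat $P^jb$ for any real vector $b$ with $\norm b_\infty\le1$. Throughout, $k\ge1$ is the horizon and $\varepsilon\in(0,1)$ is the precision.

\begin{definition}[Lazy chain]
For $h\in(0,1]$, a chain is \emph{$(h,r)$-lazy} if $P(s,s)\ge h$ for all but at most $r$ states $s$. In particular, every chain is $(1,n)$-lazy.
\end{definition}

\begin{definition}[Summary]
An \emph{$\varepsilon$-summary of size $N$} for $(P,b,k)$ consists of vectors $y_1,\dots,y_N\in\C^n$ and coefficients $a_i(j)\in\C$ such that
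\[
\Bigl\lVert P^jb-\sum_{i=1}^N a_i(j)\,y_i\Bigr\rVert_\infty\le\varepsilon\qquad\text{for all }0\le j\le k.
\]
For a given $j$, the $N$ coefficients must be computable in $\Ot(N)$ operations.
\end{definition}

A summary gives a lower and an upper bound for one state and one step bound in $\Ot(N)$ operations: take the real part of the sum, minus and plus $\varepsilon$. All states together cost $\Ot(nN)$.

An \emph{operation} is an addition, subtraction, multiplication, division, square root or comparison of real numbers, and the constant $\pi$ is available.
Integer parts are computed by binary search.
The notation $\Ot$ hides powers of $\log(nk/\varepsilon)$.
By adding absorbing states, we assume that $n\ge2\lceil\log_2(4k+4)\rceil$. This changes our bounds only by hidden factors.

\subsection{Balanced chains}\label{sec:balanced}

\begin{definition}[Balanced chain]
A chain is \emph{balanced} if it is given as $P=\diag(d)^{-1}W$, where $W$ is a nonnegative integer matrix whose row sums and column sums both equal the positive vector $d$. Its \emph{weight} is $U=\sum_sd_s$.
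\end{definition}

Then $\mu=d/U$ is invariant. We use the inner product $\ip xy=\sum_s\mu_s\overline{x_s}y_s$ on $\C^n$, with its norm $\norm\cdot$ and its adjoints.
We have $\norm x\le\norm x_\infty\le\sqrt U\norm x$.
Every stochastic matrix with invariant distribution $\mu$ is a \emph{contraction}, meaning that its norm is at most $1$. The adjoint $P^*=\diag(d)^{-1}W^{\top}$ is the time reversal of $P$.

The \emph{defect} of a contraction $A$ is the positive semidefinite form $\Df_A(x)=\norm x^2-\norm{Ax}^2$. Expanding the definitions gives
\begin{equation}\label{eq:defect}
2\Re\ip x{(I-A)x}=\Df_A(x)+\norm{(I-A)x}^2,\qquad \Df_{A^2}(x)=\Df_A(x)+\Df_A(Ax).
\end{equation}

Let a nonnegative real matrix have row and column sums at most an integer vector $d$. Its \emph{completion} is obtained as follows.
Round all entries down. Then, while some row $s$ and some column $t$ fall short of $d$, add the smaller of the two deficits to entry $(s,t)$.
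The total row deficit equals the total column deficit. So after at most $2n$ additions, all sums equal $d$.

\subsection{Results from the literature}

\begin{definition}[Singular value approximation~\cite{APPSV}]
For a contraction $A$, write $B\approx_\delta A$ if
\[
|\ip x{(B-A)y}|\le\delta\sqrt{\Df_{A^*}(x)\,\Df_A(y)}\qquad\text{for all }x,y\in\C^n.
\]
\end{definition}

\begin{theorem}[\cite{APPSV}]\label{thm:sparsify}
Given a balanced chain $P$ and $\delta\in(0,1)$, a randomized algorithm uses $m\poly(1/\delta,\log(nU))$ operations and, with probability at least $1-1/n$, returns a stochastic matrix $P'\approx_\delta P$ with invariant distribution $\mu$ and $n\poly(1/\delta,\log(nU))$ nonzero entries.
\end{theorem}

\begin{theorem}[{\cite[Thm.~2]{AJSS}, with the solver of~\cite{CKKPPRS}}]\label{thm:pagerank}
Let $\alpha\in(0,1)$. Let $P'\ge0$ have row sums at most $1-\alpha$ and at most $m$ nonzero entries, all multiples of $\alpha/n$. With probability at least $1/2$, a row vector $y$ with $\norm{y(I-P')-\one}_\infty\le1/2$ can be computed in $m\poly(\log(n/\alpha))$ operations.
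\end{theorem}

We also use two standard facts.
For every $N$ and $\delta$, a \emph{$\delta$-expander} on $N$ points can be built in nearly linear time in its size~\cite{Goldreich}. This is a symmetric stochastic matrix with $\delta^{-O(1)}$ nonzero entries per row and Euclidean norm at most $\delta$ on vectors of mean zero.

The second fact concerns an undirected network on $n$ vertices with conductances $c_{st}$~\cite{LP}. The \emph{effective resistance} $R$ is a metric on each connected component. For $s,t$ in one component and every $u\in\C^n$, Dirichlet's principle and Foster's theorem give
\begin{equation}\label{eq:resistance}
|u_s-u_t|^2\le R(s,t)\sum_{\{s',t'\}}c_{s't'}|u_{s'}-u_{t'}|^2,\qquad\sum_{\text{edges }\{s,t\}}c_{st}R(s,t)\le n-1.
\end{equation}

\section{Sound step-bounded analysis of balanced chains}\label{sec:core}

In this section $P$ is balanced, and $\Ot$ also hides powers of $\log U$.
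Sec.~\ref{sec:bounds} gives a test that certifies a summary.
Sec.~\ref{sec:count} counts the frequencies at which the test is hard to pass, and Sec.~\ref{sec:solve} shows how to sum one geometric series.
Sec.~\ref{sec:algorithm} puts the three together.

\subsection{Computing bounds}\label{sec:bounds}

Let $\Gamma$ be the circle $|w|=1+1/k$. On $\Gamma$, the geometric series for $(w-P)^{-1}$ converges, and its sum has norm at most $k$, both for $\norm\cdot$ and for $\norm\cdot_\infty$.

Consider an arc of $\Gamma$ with midpoint $c$ that subtends the angle $\rho$. Every point $w$ of the arc satisfies $|w-c|\le\rho$.
An \emph{expansion} on the arc is any sequence of vectors $y_0,\dots,y_\nu$. With $v_0=b$ and $v_{p+1}=\rho y_p$, its \emph{residual} is
\begin{equation}\label{eq:res}
\boxed{\ \res=\sum_{p=0}^{\nu}\norm{(c-P)y_p-v_p}_\infty+\norm{v_{\nu+1}}_\infty\ }
\end{equation}
The residual is evaluated with $\nu+1$ Bellman updates on complex vectors.

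\begin{lemma}[Soundness]\label{lem:sound}
Let $\Gamma$ be partitioned into $N$ arcs, each with an expansion of length $\nu+1=\Ot(1)$ and residual at most $\varepsilon/(4k)$. Then the vectors of these expansions form an $\varepsilon$-summary of size $N(\nu+1)$.
\end{lemma}

\begin{proof}
On each arc, put $z=(c-w)/\rho$ and $Y(w)=\sum_pz^py_p$. Since $w-P=(c-P)-\rho z$,
\[
(w-P)Y(w)-b=\sum_{p=0}^\nu z^p\bigl((c-P)y_p-v_p\bigr)-z^{\nu+1}v_{\nu+1}.
\]
As $|z|\le1$, it follows that $\norm{Y(w)-(w-P)^{-1}b}_\infty\le\varepsilon/4$ on all of $\Gamma$.
Cauchy's formula says that
\[
P^jb=\frac1{2\pi i}\oint_\Gamma w^j(w-P)^{-1}b\,dw .
\]
For $j\le k$, replacing $(w-P)^{-1}b$ by $Y(w)$ changes this by at most $(1+1/k)^{k+1}\varepsilon/4\le\varepsilon$.
The coefficient of $y_p$ is then $\frac1{2\pi i}\int w^j\bigl((c-w)/\rho\bigr)^p\,dw$, taken over its arc.
The integrand is a polynomial with $p+1$ terms. So the coefficient is computed from the endpoints of the arc in $\Ot(1)$ operations.
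\end{proof}

\subsection{Counting resonances}\label{sec:count}

Arcs have to be short only where $(w-P)^{-1}$ is large.

\begin{definition}[Resonance]
An angle $\psi$ is \emph{$a$-resonant} if $\norm{Pu-e^{i\psi}u}\le a$ for some $u$ with $\norm u=1$.
\end{definition}

Counting eigenvalues would not be enough. A lazy directed path has only real eigenvalues, but it carries travelling waves of many frequencies.
We work instead with the \emph{energy} and the \emph{area} of a vector. With the stationary flow $f(s,t)=\mu_sP(s,t)$, they are
\begin{align*}
\En(u)&=\Re\ip u{(I-P)u}=\tfrac12\sum_{s,t}f(s,t)|u_s-u_t|^2,\\
\Ar(u)&=\Im\ip u{Pu}=\sum_{s,t}f(s,t)\Im(\overline{u_s}u_t).
\end{align*}
An oscillation that lasts for many periods has a large area relative to its energy. The next lemma says that all oscillations share one budget.

\begin{lemma}[Area inequality]\label{lem:area}
If $u^1,\dots,u^N$ are orthonormal for the Hermitian form $\En$, then $\sum_{l}\Ar(u^l)\le2n\ln n$.
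\end{lemma}

\begin{proof}
Take the conductances $c_{st}=(f(s,t)+f(t,s))/2$, so that $\En(u)=\sum_{\{s,t\}}c_{st}|u_s-u_t|^2$.
Put $x_s=(u^1_s,\dots,u^N_s)\in\C^N$, and let $s,t$ lie in one component.
The vector $u=\sum_l\overline{(u^l_s-u^l_t)}\,u^l$ satisfies $u_s-u_t=\En(u)=\norm{x_s-x_t}_2^2$. Hence~\eqref{eq:resistance} gives
\[
\norm{x_s-x_t}_2^2\le R(s,t).
\]

For a cyclic sequence $s_1,\dots,s_\ell$ of distinct states in one component, call $\sum_i\Im(x_{s_i}^*x_{s_{i+1}})$ its area and $L=\sum_iR(s_i,s_{i+1})$ its length.
We claim that the area is at most $L\ln n$. The argument is Young's method of removing points~\cite{Young}.
For $\ell\le2$ the area is zero. For $\ell\ge3$ there are consecutive states $s,v,t$ with $R(s,v)+R(v,t)\le2L/\ell$. Removing $v$ changes the area by
\[
\bigl|\Im\bigl((x_v-x_s)^*(x_t-x_v)\bigr)\bigr|\le\sqrt{R(s,v)R(v,t)}\le L/\ell .
\]
It does not increase the length, since $R$ is a metric. By induction, the area is at most $L\sum_{\ell=3}^n1/\ell\le L\ln n$.

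The flow $f$ is a circulation, so it is a nonnegative combination of simple directed cycles. Summing the claim over these cycles and using~\eqref{eq:resistance}, we get
\[
\sum_l\Ar(u^l)=\sum_{s,t}f(s,t)\Im(x_s^*x_t)\le\ln n\sum_{f(s,t)>0}f(s,t)R(s,t)\le2n\ln n.\qedhere
\]
\end{proof}

\begin{theorem}[Few resonances]\label{thm:resonance}
Let $P$ be balanced and $(h,r)$-lazy, and let $a,\varphi>0$. Let $\psi_1<\dots<\psi_N$ be $a$-resonant angles in $[\varphi,2\varphi]\cap(0,\pi]$, with consecutive gaps of at least $1000a$. Then
\[
N\le\max\Bigl\{1,\ 2r,\ \sqrt{\min\{n\ln n,\ (1-h)/a\}/h}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Assume $N\ge2$ and $N>2r$. Then $\varphi\ge1000a(N-1)\ge500aN$, and in particular $a\le\varphi/1000$.
Put $w_j=e^{i\psi_j}$, and choose unit vectors $u_j$ with $Pu_j=w_ju_j+e_j$ and $\norm{e_j}\le a$.
Since $\norm{Pu_j}\ge1-a$, we have $\Df_P(u_j)\le2a$.

\smallskip\emph{Step 1: the $u_j$ are almost orthogonal.}
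Cauchy--Schwarz for $\Df_P$ gives $|\ip{u_j}{u_l}-\ip{Pu_j}{Pu_l}|\le2a$. Moreover,
\[
\ip{Pu_j}{Pu_l}=\overline{w_j}w_l\ip{u_j}{u_l}+\ip{w_ju_j}{e_l}+\ip{e_j}{Pu_l}.
\]
Hence $|w_j-w_l|\,|\ip{u_j}{u_l}|\le4a$.
Since $|w_j-w_l|\ge\frac2\pi|\psi_j-\psi_l|\ge600a|j-l|$, we get $|\ip{u_j}{u_l}|\le1/(150|j-l|)$ for $j\ne l$.
So the Gram matrix of the $u_j$ is $I+H$, where every column of $H$ has Euclidean norm at most $1/64$.

\smallskip\emph{Step 2: a large subspace of small energy.}
If a linear map on $\C^N$ sends every standard basis vector to a vector of norm at most $\beta$, then at most $N/16$ of its singular values exceed $4\beta$.
For $c\in\C^N$, write $u=\sum_jc_ju_j$. Apply this observation to the maps that send $c$ to $Hc$, to $\sum_jc_je_j$ and to $(I-P^*P)^{1/2}u$.
In addition, impose the linear condition $(Pu)_s=u_s$ at each of the at most $r$ states with $P(s,s)<h$.
We obtain a subspace $X\subseteq\C^N$ of dimension at least $13N/16-r\ge5N/16$, in which every $c$ with $\norm c_2=1$ satisfies
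\[
\norm{Hc}_2\le\tfrac1{16},\qquad\norm u^2\le\tfrac{17}{16},\qquad\Bigl\lVert\sum_jc_je_j\Bigr\rVert\le4a,\qquad\Df_P(u)\le32a.
\]
For such $u$, every state $s$ satisfies
\[
|(Pu)_s-u_s|^2\le(1-h)\sum_tP(s,t)|u_t-u_s|^2 .
\]
If $P(s,s)\ge h$, this is Cauchy--Schwarz over $t\neq s$. Otherwise the left side is zero.
Averaging over $\mu$ gives $\norm{(I-P)u}^2\le2(1-h)\En(u)$. By~\eqref{eq:defect}, it follows that $\Df_P(u)\ge2h\En(u)$. Therefore
\begin{equation}\label{eq:energy}
\En(u)\le16a/h,\qquad\norm{(I-P)u}^2\le32(1-h)a/h.
\end{equation}

\smallskip\emph{Step 3: the same vectors rotate.}
Let $\Omega=\diag(w_j)$ and $z=\ip u{(P-I)u}=-\En(u)+i\Ar(u)$. Then
\[
z=c^*(I+H)(\Omega-I)c+\Bigl\langle u,\sum_jc_je_j\Bigr\rangle .
\]
As $|w_j-1|\le2\varphi$, the number $z$ differs from $\sum_j|c_j|^2(w_j-1)$ by at most $\varphi/8+5a\le0.13\varphi$.
For $\psi\in[0,\pi]$ we have $\sin\psi+1-\cos\psi\ge2\sin(\psi/2)\ge2\psi/\pi$. Hence
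\begin{equation}\label{eq:rotate}
\Ar(u)+\En(u)=\Im z-\Re z\ge\tfrac2\pi\varphi-0.13\sqrt2\,\varphi\ge\varphi/3.
\end{equation}

\smallskip\emph{Step 4: counting.}
If $\En(u)=0$, then $Pu=u$ by~\eqref{eq:defect}, and so $z=0$, which contradicts~\eqref{eq:rotate}.
Thus $c\mapsto u$ is injective on $X$, and $\En$ is positive definite on the image.
By~\eqref{eq:energy} and~\eqref{eq:rotate}, every $u$ in the image satisfies $\Ar(u)+\En(u)\ge\frac{h\varphi}{48a}\En(u)$.
Sum this over an $\En$-orthonormal basis of the image, which has at most $n$ elements. Lemma~\ref{lem:area} gives
\[
\frac{5N}{16}\cdot\frac{500hN}{48}\le\dim X\cdot\frac{h\varphi}{48a}\le2n\ln n+n\le3n\ln n .
\]
So $hN^2\le n\ln n$.
Finally,~\eqref{eq:rotate} gives $\varphi/3\le\sqrt2\,|z|\le\sqrt2\,\norm u\norm{(I-P)u}$.
With~\eqref{eq:energy}, this yields $(500aN)^2\le\varphi^2\le612(1-h)a/h$. So $hN^2\le(1-h)/a$.
\end{proof}

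\subsection{Summing the geometric series}\label{sec:solve}

We now solve $(c-P)y=v$ for $c\in\Gamma$. Fix the parameters
\[
J=\lceil\log_2(4k+4)\rceil,\qquad\Lambda=6\bigl(1+\ln(k+1)\bigr),\qquad\delta=\frac1{10\Lambda J}.
\]
The first two lemmas construct sparse substitutes for the powers $P^{2^j}$. They follow~\cite{APPSV,RV}, and we prove them in the form needed here.

\begin{lemma}\label{lem:rules}
Let $A,B,C$ be contractions and $\beta\le1/2$.
\begin{enumerate}
\item[(a)] If $B\approx_\beta A$, then $\norm{(B-A)y}^2\le\beta^2\Df_A(y)$ for all $y$, and $\zeta B\approx_\beta\zeta A$ for all $|\zeta|\le1$.
\item[(b)] If $B\approx_\beta A$, then $B^2\approx_{\beta+\beta^2}A^2$.
\item[(c)] If $B\approx_\beta A$ and $C\approx_{\beta'}B$, then $C\approx_{\beta+2\beta'}A$.
\item[(d)] If $\norm A\le k/(k+1)$ and $\norm{B-A}\le\beta/(k+1)$, then $B\approx_\beta A$.
\end{enumerate}
\end{lemma}

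\begin{proof}
Put $\Delta=B-A$, and note that $\approx_\beta$ is preserved by taking adjoints.
Part (a) follows from $\Df_{A^*}(x)\le\norm x^2$ and $\Df_{\zeta A}\ge\Df_A$.

For (b), write $\ip x{(B^2-A^2)y}=\ip x{\Delta Ay}+\ip{A^*x}{\Delta y}+\ip{\Delta^*x}{\Delta y}$.
By Cauchy--Schwarz and~\eqref{eq:defect}, the first two terms together have modulus at most $\beta\sqrt{\Df_{(A^2)^*}(x)\Df_{A^2}(y)}$.
By (a), the third has modulus at most $\beta^2$ times the same root.

For (c), observe that $\Df_A(y)-\Df_{A^*}(Ay)=\norm{y-A^*Ay}^2\ge0$. Hence
\[
\Df_B(y)\le\Df_A(y)+2|\ip{Ay}{\Delta y}|\le(1+2\beta)\Df_A(y)\le2\Df_A(y).
\]
The same holds for the adjoints, and the triangle inequality gives (c).

Part (d) holds because both defects of $A$ are at least $\norm\cdot^2/(k+1)$.
\end{proof}

\begin{lemma}[Sparse powers]\label{lem:powers}
With probability at least $1/2$, one can compute in $\Ot(m)$ operations balanced chains $P_0=P,P_1,\dots,P_J$ with invariant distribution $\mu$ and $\Ot(m)$ nonzero entries, such that
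\[
\zeta^{2^j}P_j\approx_\delta(\zeta P)^{2^j}\qquad\text{for all }j\le J\text{ and all }|\zeta|\le k/(k+1).
\]
\end{lemma}

\begin{proof}
Put $\beta=\delta/(10J)$. Multiply $W$ and $d$ by an integer so that $\min_sd_s\ge2n(k+1)/\beta$.
Given $P_j=\diag(d)^{-1}W_j$, we obtain $P_{j+1}$ in four steps.

The first step approximates $\diag(d)P_j^2=\sum_vW_j(\cdot,v)W_j(v,\cdot)/d_v$.
Expand the entries of $W_j(\cdot,v)$ and $W_j(v,\cdot)$ in binary. This writes the term of $v$ as a sum of $O(\log^2U)$ blocks, each a mass $\omega$ spread uniformly over a set $S\times T$.
In each block, fix a coupling of the uniform distributions on $S$ and $T$ that is supported on at most $|S|+|T|$ pairs. It can be built greedily, like a completion.
Now redistribute the mass of the block: draw $(s',t)$ from the coupling, move from $s'$ to $s$ by one step of a $\beta$-expander on $S$, and output $(s,t)$.
Both marginals remain uniform, and the covariance of $x_s$ and $y_t$ has modulus at most $\beta\sqrt{\Var_S(x)\Var_T(y)}$.
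The resulting chain $P'$ has invariant distribution $\mu$ and $\Ot(m)$ nonzero entries. By Cauchy--Schwarz over all blocks,
\[
|\ip x{(P'-P_j^2)y}|\le\beta\Bigl(\sum\frac\omega U\Var_S(x)\Bigr)^{1/2}\Bigl(\sum\frac\omega U\Var_T(y)\Bigr)^{1/2}.
\]
The distribution $P_j(v,\cdot)$ is the mixture, with weights $\omega/d_v$, of the uniform distributions on the sets $T$ in the blocks of $v$.
So the last sum is at most $\sum_v\mu_v\Var_{P_j(v,\cdot)}(y)=\Df_{P_j}(y)\le\Df_{P_j^2}(y)$.
The first sum is bounded in the same way, using $P_j^*$. Thus $P'\approx_\beta P_j^2$.

The other three steps are a completion, an application of Thm.~\ref{thm:sparsify} with parameter $\beta$, and another completion. They leave $\Ot(n)$ nonzero entries.
A completion changes the weight matrix by a matrix with absolute row and column sums at most $2n$. It therefore changes the chain by at most $2n/\min_sd_s\le\beta/(k+1)$ in norm.
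By Lemma~\ref{lem:rules}(a,d), each of the four steps is a $\beta$-approximation after multiplication by $\zeta^{2^{j+1}}$.

Since $\delta^2\le\beta$, Lemma~\ref{lem:rules}(b,c) shows by induction that the error at level $j$ is at most $9j\beta\le\delta$.
The failure probability is at most $J/n\le1/2$.
\end{proof}

Fix $c\in\Gamma$, and put $M=P/c$ and $A_j=M^{2^j}$. Then $\norm M\le k/(k+1)$. We measure a vector by the largest defect along its trajectory:
\[
\boxed{\ |x|_j=\sup_{t\ge0}\sqrt{\Df_{A_j}(M^tx)}\ }
\]
This is a norm. It satisfies $|Mx|_j\le|x|_j$ and $(1-\norm{A_j}^2)^{1/2}\norm x\le|x|_j\le\norm x$.
The second identity in~\eqref{eq:defect} and the convexity of $\Df_{A_j}$ give
\begin{equation}\label{eq:norms}
|x|_j\le|x|_{j+1}\le\sqrt2\,|x|_j,\qquad\bigl|\tfrac12(I+A_j)x\bigr|_j\le\tfrac1{\sqrt2}\,|x|_{j+1}.
\end{equation}
The two factors $\sqrt2$ will cancel. This is why errors do not grow from level to level.

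\begin{lemma}\label{lem:inverse}
If $|\ip xg|\le\beta\sqrt{\Df_{A_j^*}(x)}$ for all $x$, then $|(I-A_j)^{-1}g|_j\le\Lambda\beta$.
\end{lemma}

\begin{proof}
Write $A=A_j$. For $|z|=1$, let $y=y(z)=(I-zA)^{-1}g$ and $e=2\Re\ip yg$.
Applying~\eqref{eq:defect} to $zA$ and to its adjoint gives $e\ge\Df_A(y)$ and $e\ge\Df_{A^*}(y)$.
The hypothesis then gives $e\le2\beta\sqrt e$, and so $\sqrt{\Df_A(y(z))}\le2\beta$.
(This is the classical bound on the characteristic function of a contraction~\cite{NF}.)
For $p\ge1$,
\[
A^py(1)=y(1)-\sum_{l<p}A^lg=y(1)-\frac1{2\pi}\int_{-\pi}^\pi y(e^{i\theta})\sum_{l<p}e^{-il\theta}\,d\theta .
\]
The last sum has modulus at most $\min\{p,\pi/|\theta|\}$, and the mean of this bound is $1+\ln p$. Hence
\[
\sqrt{\Df_A(A^py(1))}\le4\beta\bigl(1+\ln(k+1)\bigr)\qquad\text{for }0\le p\le(k+1)^2.
\]
The same bound holds for larger $p$, because then $\norm{A^py(1)}\le e^{-(k+1)}(k+1)\norm g$, and $\norm g\le\beta$.

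Finally, write any $t\ge0$ as $p2^j+t'$ with $0\le t'<2^j$, and put $x=A^py(1)$. Since $M$ is a contraction,
\[
\Df_A(M^{t'}x)\le\norm x^2-\norm{A^2x}^2=\Df_A(x)+\Df_A(Ax).
\]
The claim follows from $4\sqrt2\le6$.
\end{proof}

\begin{theorem}\label{thm:solve}
There is a randomized procedure $\textsc{Solve}(c,v,\gamma)$ that, for a balanced chain $P$, $c\in\Gamma$, $v\in\C^n$ and $\gamma\in(0,1/2)$, always returns a vector $y$ with $\norm{(c-P)y-v}\le\gamma\norm v$. It uses $\Ot(m\log(1/\gamma))$ operations in expectation.
\end{theorem}

\begin{proof}
Suppose first that Lemma~\ref{lem:powers} has succeeded. Put $B_j=c^{-2^j}P_j$, $\Delta_j=B_j-A_j$ and $C_j=\frac12(I+B_j)$. As in~\cite{PS}, define
\[
Z_J=I,\qquad Z_j=\tfrac12I+2C_jZ_{j+1}C_j .
\]
Applying $Z_0$ to a vector takes $\Ot(m)$ operations.
Let $Y_j=I-Z_j(I-A_j)$, and let $\eta_j$ be the operator norm of $Y_j$ with respect to $|\cdot|_j$.
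We have $Y_J=A_J$ and $\norm{A_J}\le e^{-4}$, so $\eta_J\le0.02$.

For $j<J$, use $2C_j(I-A_j)=I-A_{j+1}+\Delta_j(I-A_j)$ and $Z_{j+1}=(I-Y_{j+1})(I-A_{j+1})^{-1}$ to get
\begin{equation}\label{eq:recursion}
Y_j=C_jY_{j+1}-\tfrac12\Delta_j-C_j(I-Y_{j+1})(I-A_{j+1})^{-1}\Delta_j(I-A_j).
\end{equation}
Lemma~\ref{lem:rules}(a) gives $|\Delta_jx|_j\le\delta|x|_j$. With~\eqref{eq:norms}, this gives $|C_jx|_j\le(\frac1{\sqrt2}+\frac\delta2)|x|_{j+1}$.
Next, $|(I-A_j)x|_j\le2|x|_j$ and $\Df_{A_j^*}\le\Df_{A_{j+1}^*}$.
So $g=\Delta_j(I-A_j)x$ satisfies the hypothesis of Lemma~\ref{lem:inverse} at level $j+1$, with $\beta=2\delta|x|_j$.
The three terms of~\eqref{eq:recursion} therefore have norms at most $(1+\delta)\eta_{j+1}$, $\delta/2$ and $2\Lambda\delta(1+\eta_{j+1})$. Hence
\[
1+\eta_j\le(1+\eta_{j+1})(1+3\Lambda\delta),\qquad\text{and so}\qquad1+\eta_0\le1.02\,e^{0.3}<\tfrac32 .
\]

Starting from $y=0$, iterate $y\gets y+Z_0\bigl(v/c-(I-M)y\bigr)$.
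Each step multiplies the error by $Y_0$, and so at least halves it in the norm $|\cdot|_0$.
This norm is within a factor $\sqrt{k+1}$ of $\norm\cdot$. The initial error is at most $k\norm v$, and $\norm{c-P}\le3$.
Thus $O(\log(k/\gamma))$ steps achieve the required residual.

The procedure checks the residual. If the check fails, it reruns Lemma~\ref{lem:powers} and tries again. The expected number of attempts is at most two.
\end{proof}

\subsection{Algorithm}\label{sec:algorithm}

Alg.~\ref{alg:main} bisects $\Gamma$ until every arc passes the test of Lemma~\ref{lem:sound}. It does not need to know $h$ or $r$.

\begin{algorithm}[ht]
\caption{Sound summary of the first $k$ iterates of a balanced chain}\label{alg:main}
\begin{algorithmic}[1]
\Require balanced chain $P$, vector $b$ with $\norm b_\infty\le1$, horizon $k$, precision $\varepsilon$
\Ensure an $\varepsilon$-summary for $(P,b,k)$
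\State $\eta\gets\varepsilon/(4k)$;\quad $\gamma\gets\eta/(6\sqrt U)$;\quad $\nu\gets\lceil\log_{3/2}(2\sqrt U/\eta)\rceil$
\State Put the upper and the lower half of $\Gamma$ on a work list
\While{the work list is not empty}
\State Remove an arc, with midpoint $c$ and angle $\rho$, and set $v_0\gets b$
\For{$p=0,\dots,\nu$}
\State $y_p\gets\textsc{Solve}(c,v_p,\gamma)$;\quad $v_{p+1}\gets\rho y_p$ \Comment{One geometric series}
\EndFor
\If{$\res\le\eta$} output the arc with $y_0,\dots,y_\nu$ \Comment{Eq.~\eqref{eq:res}}
\Else{} put both halves of the arc on the work list
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:balanced}
Let $P$ be balanced and $(h,r)$-lazy, and let $K$ be as in~\eqref{eq:K}. Alg.~\ref{alg:main} returns an $\varepsilon$-summary of size $\Ot(K)$, using $\Ot(mK)$ operations in expectation.
\end{theorem}

\begin{proof}
\emph{Correctness} is Lemma~\ref{lem:sound}.

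\emph{Cost.} Suppose that an arc satisfies $\rho\norm{(c-P)^{-1}}\le1/2$.
Then $\norm{v_{p+1}}\le\frac12(1+\gamma)\norm{v_p}\le\frac23\norm{v_p}$ for all $p$.
Hence $\res\le\sqrt U\bigl(3\gamma+(2/3)^{\nu+1}\bigr)\le\eta$, and the arc is accepted.

A rejected arc thus has $1/(2\rho)<\norm{(c-P)^{-1}}\le k$. In particular $\rho>1/(2k)$, so only $O(\log(2k))$ values of $\rho$ occur.
Write $c=(1+1/k)e^{i\psi}$ with $|\psi|<\pi$. Some unit vector $u$ has $\norm{(c-P)u}<2\rho$, so $\psi$ is $a$-resonant for $a=4\rho$.
By complex conjugation, so is $-\psi$. It therefore suffices to count the positive angles.

Fix $\rho$. The positive midpoint angles are at least $\rho$ apart and lie in $[\rho/2,\pi]$. This interval is covered by $O(\log(2k))$ intervals of the form $[\varphi,2\varphi]$.
In one of these, keep every $4000$th rejected midpoint. The remaining angles have gaps of at least $1000a$.
Since $1/a<k$, Thm.~\ref{thm:resonance} bounds their number by $O(K\sqrt{\log n})$.

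In total, $O(K\sqrt{\log n}\,\log^2(2k))$ arcs are rejected, and each of them creates two more arcs.
By Thm.~\ref{thm:solve}, every arc costs $\Ot(m)$ expected operations.
\end{proof}

\section{Extending the analysis to unbalanced chains}

A chain with transient states is not balanced, and an irreducible chain can have exponentially small stationary probabilities.
Both problems disappear after a perturbation that is too small to matter within $k$ steps.

\begin{lemma}\label{lem:balance}
Given a chain $P$ and $\alpha\in(0,1/4)$, one can compute a balanced chain $\widehat P$ of weight $\poly(n/\alpha)$, with at most $m+2n$ nonzero entries, such that
\[
\norm{P-\widehat P}_\infty\le6\alpha\qquad\text{and}\qquad\widehat P(s,s)\ge P(s,s)-3\alpha\quad\text{for all }s.
\]
The expected cost is $m\poly(\log(n/\alpha))$ operations.
\end{lemma}

\begin{proof}
Round the entries of $(1-\alpha)P$ down to multiples of $\alpha/n$, and call the result $P'$. Its row sums lie in $[1-2\alpha,1-\alpha]$.
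Repeat the algorithm of Thm.~\ref{thm:pagerank} until its output $y$ satisfies the stated inequality.
Then $y=g\sum_t(P')^t$ for a vector $g$ with entries in $[1/2,3/2]$.
Hence $y\ge1/2$, $yP'\le y$ and $\sum_sy_s\le3n/(2\alpha)$.

Put $L=\lceil(n+1)/\alpha\rceil$ and $d_s=\lceil2Ly_s\rceil\ge L$.
The matrix $W'=2L\diag(y)P'$ has row and column sums at most $d$. Let $W$ be its completion, and put $\widehat P=\diag(d)^{-1}W$.
The matrix $\diag(d)^{-1}\lfloor W'\rfloor$ lies entrywise below both $P$ and $\widehat P$. The sum of its row $s$ is at least
\[
\frac{(d_s-1)(1-2\alpha)-n}{d_s}\ge1-3\alpha .
\]
Both inequalities follow.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $P$ be an $(h,r)$-lazy Markov chain, let $\norm b_\infty\le1$, and put
\[
K=1+r+\sqrt{\min\{n,(1-h)k\}/h}\,.
\]
A randomized algorithm computes an $\varepsilon$-summary for $(P,b,k)$ of size $\Ot(K)$, in $\Ot(mK)$ expected operations.
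Its output is always correct, and the hidden factors are powers of $\log(nk/\varepsilon)$ only.

The same holds for the distributions $\iota P^j$, $0\le j\le k$, from an initial distribution $\iota$, with the error measured in $\norm\cdot_1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:balance} with $\alpha=\varepsilon/(12kn^2)$. Then $\log U=O(\log(nk/\varepsilon))$, and $\norm{P^j-\widehat P^j}_\infty\le6\alpha k\le\varepsilon/2$ for $j\le k$.
Run Alg.~\ref{alg:main} on $\widehat P$ with precision $\varepsilon/2$. It remains to check that the parameter~\eqref{eq:K} of $\widehat P$ is $O(K)$.

Put $x=\min\{n,(1-h)k\}$, and note that $x\ge1/2$ whenever $h\le1/2$.
If $h<6\alpha$, then $h<1/(2n^2)$ and so $K\ge n$. In this case we regard $\widehat P$ as $(1,n)$-lazy.
Otherwise, $\widehat P$ is $(\hat h,r)$-lazy with $\hat h=h-3\alpha\ge h/2$, and $(1-\hat h)k\le(1-h)k+1$.
Its parameter is then at most $1+r+\sqrt{2(x+1)/h}$. This is $O(K)$, because $1/h\le\max\{2,2x/h\}$.

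For distributions, use the identity $(\iota\widehat P^j)_s=U\mu_s\bigl((\widehat P^*)^jb\bigr)_s$, where $b_s=\iota_s/(U\mu_s)\in[0,1]$.
The reversal $\widehat P^*$ is balanced and has the same self-loops as $\widehat P$. So it suffices to run Alg.~\ref{alg:main} on $\widehat P^*$ with precision $\varepsilon/(2U)$.
\end{proof}

\begin{remark}
The output, together with $\widehat P$, is a certificate. A checker compares $\widehat P$ with $P$ and evaluates the residuals~\eqref{eq:res}.
For a $(1/2,0)$-lazy chain, the results of $k$ Bellman updates are thus verified within $\varepsilon$ by $\Ot(\sqrt n)$ updates. The check is deterministic and relies only on Lemma~\ref{lem:sound}.
\end{remark}

\section{An example on which the number of series is optimal}

The square root in Thm.~\ref{thm:main} is needed already for a path. After $n$ steps, the position of the walk is uncertain by about $\sqrt{nh}$. So the path can tell about $\sqrt{n/h}$ horizons apart.

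\begin{theorem}\label{thm:lower}
For $1/n\le h\le1/2$, there is an $(h,0)$-lazy chain with $n$ states for which every $(1/n)$-summary of $\reach_0,\dots,\reach_n$ has size $\Omega(\sqrt{n/h}/\log n)$. This holds even if the coefficients are unrestricted.
\end{theorem}

\begin{proof}
The states are $0,\dots,n-1$, and $0$ is the target. A state $s\ge1$ stays with probability $h$ and otherwise moves to $s-1$.
Thus $\reach_j(s)$ is the probability that a binomial variable with parameters $j$ and $1-h$ is at least $s$.
For $j\le n$, its variance is at most $nh$. By Bernstein's inequality, it deviates from its mean by $\lambda=12\sqrt{nh}\,\ln n$ or more with probability at most $2n^{-9}\le1/n$.

Put $g=\lceil8\lambda\rceil$ and $N=\lfloor(n-1)/g\rfloor$. For $1\le p,l\le N$, take the step bound $j_p=pg$ and the state $s_l=\lceil(1-h)(l-\frac12)g\rceil$.
The mean $(1-h)j_p$ is at least $s_l+\lambda$ if $p\ge l$, and at most $s_l-\lambda$ otherwise.
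So the $N\times N$ matrix of the summary's estimates for $\reach_{j_p}(s_l)$ is entrywise within $2/n$ of the triangular all-ones matrix $T$.
Since $\norm{T^{-1}}_\infty\le2$ and $2N/n<1/2$, this matrix is invertible.
Its rank is at most the size of the summary. As a summary is also nonempty, its size is at least $\max\{1,N\}=\Omega(\sqrt{n/h}/\log n)$.
\end{proof}

This bounds the size of summaries. It is not a lower bound on the running time of arbitrary algorithms.

\section{Variants for continuous time and long horizons}

A CTMC has a generator $Q$, with nonnegative off-diagonal entries and zero row sums. Here $m$ counts its states and transitions.
If the targets are absorbing, the probability of reaching them by time $t$ is $e^{tQ}\one_{\mathsf F}$.
Continuous time needs no assumption on self-loops, because a fine discretization supplies them.

\begin{corollary}[Continuous time]\label{cor:ctmc}
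Let $Q$ be any generator with exit rates at most $q$. Let $T>0$ and $\norm b_\infty\le1$, and put $K=\sqrt{1+\min\{n,qT\}}$.
After $\Ot(mK)$ expected operations, any entry of $e^{tQ}b$, for any $t\in[0,T]$, is obtained within $\varepsilon$ in $\Ot(K)$ operations.
The same holds for the transient distributions $\iota e^{tQ}$, with total error at most $\varepsilon$ in $\norm\cdot_1$.
The hidden factors are powers of $\log\bigl(n(1+qT)/\varepsilon\bigr)$.
\end{corollary}

\begin{proof}
Put $k=\lceil8(1+qT)^2/\varepsilon\rceil$, $\tau=T/k$ and $P=I+\tau Q$.
This chain is $(h,0)$-lazy with $h=1-q\tau\ge1/2$, and $(1-h)k=qT$.
Since $\norm Q_\infty\le2q$ and every $e^{tQ}$ is stochastic, Taylor's formula gives $\norm{e^{\tau Q}-P}_\infty\le2q^2\tau^2$.
For $j=\lfloor t/\tau\rfloor$, it follows that
\[
\norm{e^{tQ}-P^j}_\infty\le2kq^2\tau^2+2q\tau\le\varepsilon/4 .
\]
Now apply Thm.~\ref{thm:main} with precision $\varepsilon/2$.
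\end{proof}

For a discrete-time chain without self-loops, Thm.~\ref{thm:main} gives only $\Ot(mn)$, which matches the Krylov bound.
At the long horizons caused by slow probabilistic cycles, however, random delays can be inserted with little effect.

\begin{corollary}[Long horizons]\label{cor:long}
Let $P$ be any Markov chain. After $\Ot(m\sqrt n)$ expected operations, any entry of $\reach_j$ or $\stay_j$ with $8n^2/\varepsilon^2\le j\le k$ is obtained within $\varepsilon$ in $\Ot(\sqrt n)$ operations.
\end{corollary}

\begin{proof}
Let $x_i$ denote $\reach_i$ or $\stay_i$, and put $g_i=\norm{x_{i+1}-x_i}_\infty$.
The $g_i$ are non-increasing, because $x_{i+1}-x_i=P^i(x_1-x_0)$.
Their sum is at most $n$, because every coordinate of $x_i$ is monotone in $i$ and lies in $[0,1]$.
Hence $g_i\le n/(i+1)$. It follows that $\norm{x_i-x_j}_\infty\le2n|i-j|/j$ for $i\ge j/2$. For $i<j/2$ this bound is trivial.

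The chain $P'=(I+P)/2$ is $(1/2,0)$-lazy. The vector $(P')^{2j}x_0$ is the expectation of $x_X$, where $X$ is binomial with parameters $2j$ and $1/2$.
Since $\mathbb E|X-j|\le\sqrt{j/2}$, this vector is within $n\sqrt{2/j}\le\varepsilon/2$ of $x_j$.
Apply Thm.~\ref{thm:main} to $P'$, with horizon $2k$ and precision $\varepsilon/2$.
\end{proof}

\section{Conclusion}

SVI evaluates one probabilistic cycle by one geometric series.
We have shown that $\Ot(\sqrt n)$ series evaluate all cycles of a lazy or continuous-time Markov chain, for all states and all times up to the horizon, and that lazy chains can require this many.
Each series is summed in nearly linear time and checked by one Bellman update.
Sound time-bounded analysis of such chains therefore takes $\Ot(m\sqrt n)$ expected arithmetic operations.
Two questions remain open: whether a single time bound can be handled in nearly linear time, and whether chains without self-loops admit a subquadratic high-precision algorithm at horizons close to $n$.

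\end{document}
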